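# A DIRECT PROOF OF THE INTERSECTION RULE FOR MOVING SETS IN ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

Mordukhovich and Wang proved that every extended normal to the intersection of two parameter-dependent sets in a product of Asplund spaces is a sum of extended normals to the two sets. The sets are assumed to be closed in a common neighborhood of the reference point and to satisfy a limiting qualification condition and partial normal compactness conditions. We give a short proof under the same assumptions. Apart from textbook facts, it needs only Ekeland's principle and the differentiability of convex functions that defines Asplund spaces. It uses no extremal principle, subdifferential sum rule, smooth renorming, or separable reduction.

*Keywords:* Variational analysis; Moving sets; Intersection rule; Fréchet normals; Asplund spaces; Normal compactness

*Mathematical Subject Classification 2020:* Primary: 49J52, 49J53; Secondary: 46B20

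## 1 Introduction

Much of generalized differential calculus reduces to estimating the normal cone to an intersection of two sets. For sets that move with a parameter, the basic estimate is the main theorem of Mordukhovich and Wang [17, Theorem 4.2]:

$$\overline N(\bar x;\Omega_{1,\bar t}\cap\Omega_{2,\bar t})\subset \overline N(\bar x;\Omega_{1,\bar t})+\overline N(\bar x;\Omega_{2,\bar t}).$$

It holds for locally closed families in products of Asplund spaces under the qualification and compactness conditions recalled in Section 2. It extends the rule for fixed sets from [16], and the sum, chain, and inverse image rules of [17] are derived from it.

The proof in [17] is brief because it imports two substantial results: the *fuzzy intersection rule* [14, Lemma 3.1] and the replacement of $\varepsilon$-normals by Fréchet normals [14, Theorem 2.35]. Both rest on the extremal principle [15] or on its equivalent, Fabian's fuzzy sum rule [8]. The metric inequality approach [18] and the recent separation results in [3] also depend on that sum rule. The proofs of these foundations known to us renorm a separable space smoothly, run a smooth variational argument there, and lift the conclusion by *separable reduction*. See [8, 10], [14, Chapter 2], and the streamlined reduction in [4].

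Here the whole chain is replaced by three short lemmas, proved in the given space with its given norm. The first produces an inequality for marginal functions. The other two follow by substituting suitable points into that inequality. The intersection rule then takes one application of Ekeland's principle and a passage to the limit.

Several ideas are borrowed. Lemma 3.1 is a one-scale form of the slice argument of Fabian and Preiss [11]; see also [9, 13]. Extracting approximate subgradients from value functions and infimal convolutions goes back to [6, 7, 12]. The truncated penalty in Section 4 follows Clarke [2], and the weak* compactness arguments there are those of [16, 17]. Lemma 3.2 is a nonconvex analog of the Bishop–Phelps–Bollobás theorem [1], and up to constants its statement follows from [8, 10]. Our contribution is its direct proof, which we have not found in the literature, and the resulting route to the theorem.

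Section 2 collects the definitions and classical tools. Section 3 proves the three lemmas, and Section 4 the intersection rule. Section 5, which is not needed for the main proof, obtains [17, Theorems 3.2 and 5.7] by the same method.

All spaces are real. We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$, and $\xrightarrow{w^*}$ for weak* convergence. Parameters range over a metric space $\mathcal T$.

## 2 Basic Definitions and Classical Tools

Let $\Omega$ be a subset of a Banach space $X$, let $x\in\Omega$, and let $\varepsilon\ge0$. The set $\widehat N_\varepsilon(x;\Omega)$ of *$\varepsilon$-normals* consists of all $x^*\in X^*$ such that, for each $\eta>0$,

$$\langle x^*,u-x\rangle\le(\varepsilon+\eta)\|u-x\|\quad\text{for all }u\in\Omega\text{ near }x.$$

The *Fréchet normal cone* is $\widehat N(x;\Omega):=\widehat N_0(x;\Omega)$. For a family $\{\Omega_t\}_{t\in\mathcal T}$ with $\bar x\in\Omega_{\bar t}$, the *extended normal cone* $\overline N(\bar x;\Omega_{\bar t})$ consists of the weak* limits of sequences

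$$x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega_{t_k})\quad\text{with}\quad \varepsilon_k\downarrow0,\quad t_k\to\bar t,\quad \Omega_{t_k}\ni x_k\to\bar x. \tag{2.1}$$

The family is *locally closed* around $(\bar t,\bar x)$ if there is a closed ball $V$ centered at $\bar x$ such that $\Omega_t\cap V$ is closed for all $t$ near $\bar t$. Remark 4.2 explains why $V$ must not depend on $t$.

The next two definitions come from [17]. Let $X=X_1\times\dots\times X_p$ and $\mathcal I:=\{1,\dots,p\}$, and denote the components of $x_k^*$ by $x_{i,k}^*$.

**Definition 2.1 (partial extended sequential normal compactness).** *Let $\mathcal J\subset\mathcal I$. The family $\{\Omega_t\}$ is* PESNC *at $(\bar t,\bar x)$ with respect to $\mathcal J$ if every sequence (2.1) satisfies*

$$\big[\,x_k^*\xrightarrow{w^*}0\ \text{ and }\ \|x_{i,k}^*\|\to0\text{ for }i\notin\mathcal J\,\big]\Longrightarrow\big[\,\|x_{i,k}^*\|\to0\text{ for }i\in\mathcal J\,\big].$$

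*It is* STRONGLY PESNC *if this conclusion follows from $x_k^*\xrightarrow{w^*}0$ alone.*

Given two families with $\bar x\in\Omega_{1,\bar t}\cap\Omega_{2,\bar t}$, we call $(u_k^*,v_k^*)$ a *normal sequence* if

$$u_k^*\in\widehat N(u_k;\Omega_{1,t_k}),\quad v_k^*\in\widehat N(v_k;\Omega_{2,t_k})\quad\text{for some }t_k\to\bar t,\ u_k\to\bar x,\ v_k\to\bar x.$$

A normal sequence remains so if we pass to a subsequence or multiply each pair by a positive number.

**Definition 2.2 (extended limiting qualification condition).** *This condition holds at $(\bar t,\bar x)$ if every weak\* convergent normal sequence with $\|u_k^*+v_k^*\|\to0$ has limit $(0,0)$.*

Recall that $X$ is *Asplund* if continuous convex functions on $X$ are densely Fréchet differentiable. This is equivalent to the definition by separable subspaces adopted in [17]; see [19, Theorem 2.34]. Finite products of Asplund spaces are Asplund [19]. Besides the uniform boundedness principle, we use the following three facts.

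**(A)** *Every continuous sublinear function on an Asplund space is Fréchet differentiable at some point.*

**(E)** (Ekeland [5]) *Let $g\ge0$ be continuous on a complete metric space, and let $g(w_0)\le\varepsilon\rho$ with $\varepsilon,\rho>0$. Then some $w$ with $d(w,w_0)\le\rho$ minimizes $g+\varepsilon d(\cdot,w)$.*

**(C)** *Every bounded sequence $\{x_k^*\}$ in the dual of an Asplund space has a weak\* convergent subsequence.*

The classical fact (C) follows from (A). Let $e$ be a point of differentiability of $s(h):=\limsup_k\langle x_k^*,h\rangle$, and take a subsequence with $\langle x_k^*,e\rangle\to s(e)$. Along it, $\limsup_k\langle x_k^*,h\rangle\le(s(e+\tau h)-s(e))/\tau$ for all $\tau>0$. Letting $\tau\downarrow0$ and using $\pm h$ gives $x_k^*\xrightarrow{w^*}s'(e)$.

## 3 Fréchet Normals from Marginal Functions

Throughout this section $X$ is an Asplund space. Only the first lemma uses this property directly.

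**Lemma 3.1 (marginal inequality).** *Let $C$ be a nonempty set and $U:=\{z\in X\mid\|z-z_0\|<\rho\}$ with $\rho>0$. Let $f\colon C\times U\to\mathbb R$ be bounded below and $\ell$-Lipschitz in its second variable. Then for every $\delta>0$ there are $y\in C$, $z\in U$, $r>0$, and $z^*\in X^*$ with $\|z-z_0\|+r<\rho$, $\|z^*\|\le\ell$, and*

$$f(c,z+h)\ge f(y,z)+\langle z^*,h\rangle-\delta r\quad\text{for all }c\in C,\ \|h\|\le r. \tag{3.1}$$

**Proof.** The function $F(z):=\inf_{c\in C}f(c,z)$ is $\ell$-Lipschitz on $U$. Put

$$q(h):=\sup\Big\{\frac{F(z+\tau h)-F(z)}{\tau}\ \Big|\ \tau>0,\ z\in U,\ z+\tau h\in U\Big\}.$$

Then $q$ is positively homogeneous and $|q(h)|\le\ell\|h\|$. It is also subadditive. Indeed, if $z$ and $z+\tau(h_1+h_2)$ lie in $U$, join them by $2m$ steps equal alternately to $\tau h_1/m$ and $\tau h_2/m$. For large $m$ the path stays in $U$, so the total increment of $F$ is at most $\tau q(h_1)+\tau q(h_2)$.

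By (A), $q$ has a Fréchet derivative $z^*$ at some point $e$, and $\|z^*\|\le\ell$. Choose $\sigma>0$ such that

$$q(e-h)\le q(e)-\langle z^*,h\rangle+\delta\sigma/3\quad\text{for }\|h\|\le\sigma.$$

Next choose a segment $[z,z+\tau e]\subset U$ with

$$F(z+\tau e)-F(z)>\tau\big(q(e)-\delta\sigma/3\big).$$

If this segment is cut into $m$ equal pieces, one piece satisfies the same inequality with $\tau/m$ in place of $\tau$. We may therefore assume that $r:=\tau\sigma$ satisfies $\|z-z_0\|+r<\rho$. For $\|h\|\le r$ we get

$$F(z+h)\ge F(z+\tau e)-\tau q(e-h/\tau)\ge F(z)+\langle z^*,h\rangle-2\delta r/3.$$

Any $y\in C$ with $f(y,z)\le F(z)+\delta r/3$ now satisfies (3.1). $\triangle$

The next lemma shows that a functional which almost supports a set on a single ball is close to a Fréchet normal.

**Lemma 3.2 (from almost supporting functionals to Fréchet normals).** *Let $\Omega\subset X$ be closed, $y_0\in\Omega$, $y_0^*\in X^*$, $r_0>0$, and $0<\varepsilon\le1/4$. Suppose that*

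$$\langle y_0^*,x-y_0\rangle\le\varepsilon^2r_0\quad\text{for all }x\in\Omega\cap\mathbb B_{r_0}(y_0).$$

*Then there are $y\in\Omega\cap\mathbb B_{r_0}(y_0)$ and $y^*\in\widehat N(y;\Omega)$ with $\|y^*-y_0^*\|\le2\varepsilon$.*

**Proof.** Put $\varepsilon_n:=2^{-n}\varepsilon$. We construct $y_n\in\Omega$, $y_n^*\in X^*$, and $r_n>0$ such that

$$\langle y_n^*,x-y_n\rangle\le\varepsilon_n^2r_n\quad\text{for all }x\in C_n:=\Omega\cap\mathbb B_{r_n}(y_n). \tag{3.2}$$

Given these data at stage $n$, apply Lemma 3.1 to $f(x,z):=\varepsilon_n\|x-z\|-\langle y_n^*,x\rangle$ with $C=C_n$, $z_0=y_n$, $\rho=\varepsilon_nr_n$, and $\delta=\varepsilon_{n+1}^2$. We obtain $y_{n+1}\in C_n$, $z$, $r_{n+1}$, and $z^*$ with $\|z-y_n\|+r_{n+1}<\varepsilon_nr_n$, $\|z^*\|\le\varepsilon_n$, and

$$\langle y_n^*,x-y_{n+1}\rangle+\langle z^*,h\rangle\le\varepsilon_n\big(\|x-z-h\|-\|y_{n+1}-z\|\big)+\varepsilon_{n+1}^2r_{n+1}$$

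for all $x\in C_n$ and $\|h\|\le r_{n+1}$. We make three substitutions.

- Taking $x=y_n$ and $h=0$, and using (3.2), gives $\|y_{n+1}-z\|\le2\varepsilon_nr_n$. Hence
$$\|y_{n+1}-y_n\|+r_{n+1}\le3\varepsilon_nr_n<r_n, \tag{3.3}$$
and so $C_{n+1}\subset C_n$.
- Taking $x\in C_{n+1}$ and $h=x-y_{n+1}$ gives (3.2) at stage $n+1$, with $y_{n+1}^*:=y_n^*+z^*$.
- Taking $h=0$ and $x\in C_n\setminus C_{n+1}$, so that $\|x-y_{n+1}\|>r_{n+1}$, gives
$$\langle y_n^*,x-y_{n+1}\rangle\le2\varepsilon_n\|x-y_{n+1}\|. \tag{3.4}$$

The nested closed sets $C_n$ shrink to a point $y$, and (3.3) yields $\|y-y_n\|\le3\varepsilon_nr_n<r_n$. The functionals $y_n^*$ converge in norm to some $y^*$ with $\|y^*-y_n^*\|\le2\varepsilon_n$.

Let $x\in C_n\setminus C_{n+1}$ and $d:=\|x-y_{n+1}\|$. Since $d>r_{n+1}$, we have $\|y-y_{n+1}\|\le2\varepsilon_nd\le d/2$, and so $d\le2\|x-y\|$. By (3.4),

$$\langle y^*,x-y\rangle\le2\varepsilon_nd+\|y^*-y_n^*\|\,d+\|y^*\|\,\|y_{n+1}-y\|\le4\varepsilon_n(2+\|y^*\|)\|x-y\|.$$

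Each $C_m$ is a neighborhood of $y$ in $\Omega$, and $C_m\setminus\{y\}=\bigcup_{n\ge m}(C_n\setminus C_{n+1})$. Since $\varepsilon_n\to0$, it follows that $y^*\in\widehat N(y;\Omega)$. $\triangle$

For two sets, one functional $z^*$ from Lemma 3.1 serves both of them.

**Lemma 3.3 (normals near a penalized minimizer).** *Let $\Omega_1,\Omega_2\subset X$ be closed, $x^*\in X^*$, $L>0$, and $0<\varepsilon\le1/64$. Suppose that $(a,b)$ is a local minimizer on $\Omega_1\times\Omega_2$ of*

$$L\|u-v\|-\langle x^*,u\rangle+\varepsilon\big(\|u-a\|+\|v-b\|\big). \tag{3.5}$$

*Then there are Fréchet normals $u^*$ to $\Omega_1$ and $v^*$ to $\Omega_2$, at points of $\mathbb B_\varepsilon(a)$ and $\mathbb B_\varepsilon(b)$ respectively, such that*

$$\|u^*+v^*-x^*\|\le8\sqrt\varepsilon,\qquad\text{and}\qquad\|v^*\|\ge L-5\sqrt\varepsilon\ \text{ if }a\ne b.$$

**Proof.** Choose $\gamma\in(0,\varepsilon]$ so that $(a,b)$ minimizes (3.5) on $C:=(\Omega_1\cap\mathbb B_\gamma(a))\times(\Omega_2\cap\mathbb B_\gamma(b))$. Apply Lemma 3.1 with $z_0=0$ and $\rho=\delta$ to

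$$f(u,v,z):=L\|u-v-z\|-\langle x^*,u\rangle+2\varepsilon\big(\|u-a\|+\|v-b\|\big).$$

We obtain $(u_0,v_0)\in C$, $z$, $r$, and $z^*$ with $\|z\|+r<\delta$ and

$$f(u,v,z+h)\ge f(u_0,v_0,z)+\langle z^*,h\rangle-\delta r\quad\text{for all }(u,v)\in C,\ \|h\|\le r. \tag{3.6}$$

The minimality of $(a,b)$, together with (3.6) at $(u,v,h)=(a,b,0)$, gives

$$\varepsilon\big(\|u_0-a\|+\|v_0-b\|\big)\le f(u_0,v_0,0)-f(a,b,0)\le2L\delta+\delta^2.$$

So we can fix $\delta\le\varepsilon$ small enough that $\mathbb B_r(u_0)\subset\mathbb B_\gamma(a)$, that $\mathbb B_r(v_0)\subset\mathbb B_\gamma(b)$, and that $w:=u_0-v_0-z$ satisfies $\|w\|>r$ if $a\ne b$.

Substitute $(u,v_0,u-u_0)$ and then $(u_0,v,v_0-v)$ for $(u,v,h)$ in (3.6). The terms containing $L$ cancel, leaving

$$\begin{aligned}\langle x^*+z^*,u-u_0\rangle&\le3\varepsilon r&&\text{for all }u\in\Omega_1\cap\mathbb B_r(u_0),\\ \langle-z^*,v-v_0\rangle&\le3\varepsilon r&&\text{for all }v\in\Omega_2\cap\mathbb B_r(v_0).\end{aligned}$$

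Lemma 3.2, with $2\sqrt\varepsilon$ in place of $\varepsilon$, provides Fréchet normals $u^*$ and $v^*$ within $4\sqrt\varepsilon$ of $x^*+z^*$ and $-z^*$. This proves the first estimate.

If $a\ne b$, substitute $(u_0,v_0,rw/\|w\|)$ in (3.6). This gives $-Lr\ge-\|z^*\|r-\delta r$, so $\|z^*\|\ge L-\varepsilon$, and the second estimate follows. $\triangle$

## 4 Intersection Rule for Moving Sets

We now prove [17, Theorem 4.2].

**Theorem 4.1 (intersection rule in product spaces).** *Let $X=X_1\times\dots\times X_p$ be a product of Asplund spaces. Let the families $\{\Omega_{j,t}\}_{t\in\mathcal T}$, $j=1,2$, be locally closed around $(\bar t,\bar x)$, where $\bar x\in\Omega_{1,\bar t}\cap\Omega_{2,\bar t}$. Let $\mathcal I_1\cup\mathcal I_2=\mathcal I$, and assume at $(\bar t,\bar x)$ that:*

(i) *One family is PESNC with respect to $\mathcal I_1$, and the other is strongly PESNC with respect to $\mathcal I_2$.*

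(ii) *The extended limiting qualification condition holds.*

*Then*

$$\overline N(\bar x;\Omega_{1,\bar t}\cap\Omega_{2,\bar t})\subset\overline N(\bar x;\Omega_{1,\bar t})+\overline N(\bar x;\Omega_{2,\bar t}). \tag{4.1}$$

**Proof.** All the notions involved are local. After intersecting the sets with a closed ball centered at $\bar x$, we may assume that they are closed.

*Step 1.* Assumptions (i) and (ii) are used only to show that

$$\text{no normal sequence satisfies }\ v_k^*\ne0\ \text{ and }\ \|u_k^*+v_k^*\|/\|v_k^*\|\to0. \tag{4.2}$$

Otherwise, rescale so that $\|v_k^*\|=1$ and $\|u_k^*+v_k^*\|\to0$. By (C) and (ii), both sequences tend weak* to zero along a subsequence. By the strong PESNC property, the $\mathcal I_2$-components of one of them tend to zero in norm, and hence so do those of the other. Since $\mathcal I\setminus\mathcal I_1\subset\mathcal I_2$, the PESNC property makes the latter sequence tend to zero in norm. Then both do, contradicting $\|v_k^*\|=1$.

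*Step 2.* Let $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega_{1,t_k}\cap\Omega_{2,t_k})$ be a bounded sequence as in (2.1), with $\varepsilon_k>0$. We deduce from (4.2) that there is a bounded normal sequence with

$$\|u_k^*+v_k^*-x_k^*\|\to0. \tag{4.3}$$

Choose $\rho_k\in(0,1/k)$ such that

$$\psi_k(u):=2\varepsilon_k\|u-x_k\|-\langle x_k^*,u-x_k\rangle\ge0\quad\text{on }\Omega_{1,t_k}\cap\Omega_{2,t_k}\cap\mathbb B_{\rho_k}(x_k),$$

and put $\varphi_k:=\max\{\psi_k+\varepsilon_k\rho_k,0\}$. The nonnegative function $\varphi_k(u)+k\|u-v\|$ equals $\varepsilon_k\rho_k$ at $(x_k,x_k)$. By (E), there is a pair $(a_k,b_k)$ with $\|a_k-x_k\|+\|b_k-x_k\|\le\rho_k$ that minimizes

$$\varphi_k(u)+k\|u-v\|+\varepsilon_k\big(\|u-a_k\|+\|v-b_k\|\big)\quad\text{on }\Omega_{1,t_k}\times\Omega_{2,t_k}.$$

Suppose that $a_k\ne b_k$ for infinitely many $k$, and let $M:=\sup_k(\|x_k^*\|+3\varepsilon_k)$. Since $\varphi_k$ is $(M-\varepsilon_k)$-Lipschitz, $(a_k,b_k)$ also minimizes (3.5) with $L=1$, $x^*=0$, and $\varepsilon=M/k$. Along these $k$, Lemma 3.3 gives a normal sequence with $\|u_k^*+v_k^*\|\to0$ and $\liminf\|v_k^*\|\ge1$. This contradicts (4.2).

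Thus $a_k=b_k$ for large $k$. Then $\psi_k(a_k)\ge0$, so $\varphi_k=\psi_k+\varepsilon_k\rho_k$ near $a_k$, and there

$$\varphi_k(u)-\varphi_k(a_k)\le-\langle x_k^*,u-a_k\rangle+2\varepsilon_k\|u-a_k\|.$$

Hence $(a_k,b_k)$ locally minimizes (3.5) with $L=k$, $x^*=x_k^*$, and $\varepsilon=3\varepsilon_k$. Lemma 3.3 now gives a normal sequence satisfying (4.3). The sums $u_k^*+v_k^*$ are bounded, so (4.2) forces $v_k^*$, and with it $u_k^*$, to be bounded.

*Step 3.* Any $x^*$ in the left-hand side of (4.1) is the weak* limit of a sequence $x_k^*$ as in Step 2, which is bounded by the uniform boundedness principle. By (C) and (4.3), along a subsequence we have $v_k^*\xrightarrow{w^*}v^*$ and $u_k^*\xrightarrow{w^*}x^*-v^*$. Therefore $x^*-v^*\in\overline N(\bar x;\Omega_{1,\bar t})$ and $v^*\in\overline N(\bar x;\Omega_{2,\bar t})$. $\triangle$

**Remark 4.2 (the closedness assumption).** The wording in [17] does not say whether the neighborhood of closedness may depend on $t$. The proof there needs a common neighborhood, and the theorem is false without one. Take $X=\mathcal T=\mathbb R$, $\bar x=\bar t=0$, $\Omega_{j,0}=\mathbb R$, and

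$$\Omega_{1,t}=[-|t|,|t|]\cup\mathbb Q,\qquad\Omega_{2,t}=[-|t|,|t|]\cup(\mathbb R\setminus\mathbb Q)\qquad(t\ne0).$$

Each set is closed near $0$ and dense in $\mathbb R$. Hence (i) and (ii) hold and the right-hand side of (4.1) is $\{0\}$, whereas the left-hand side is $\mathbb R$.

## 5 Extremality and Normal Compactness

The same steps prove the two other basic results of [17]. In this section $X=X_1\times\dots\times X_p$ is again a product of Asplund spaces, and $\mathcal I_1\cup\mathcal I_2=\mathcal I$. The first result is [17, Theorem 3.2].

**Corollary 5.1 (exact extremal principle for moving sets).** *For $j=1,2$, let $\{S_{j,t}\}_{t\in T_j}$ be a family in $X$ indexed by a metric space, locally closed around $(\bar t_j,\bar x)$, with $\bar x\in S_{j,\bar t_j}$. Assume condition (i) of Theorem 4.1 at these points. Suppose that $\bar x$ has a neighborhood $W$ such that, for each $\varepsilon>0$, some parameters $t_j$ within $\varepsilon$ of $\bar t_j$ satisfy*

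$$\operatorname{dist}(\bar x;S_{j,t_j})\le\varepsilon\quad(j=1,2),\qquad S_{1,t_1}\cap S_{2,t_2}\cap W=\emptyset.$$

*Then $\overline N(\bar x;S_{1,\bar t_1})\cap(-\overline N(\bar x;S_{2,\bar t_2}))\ne\{0\}$.*

**Proof.** Put $\mathcal T:=T_1\times T_2$ and $\Omega_{j,(t_1,t_2)}:=S_{j,t_j}\cap V$, where $V\subset W$ is a small closed ball centered at $\bar x$. There are $t_k\to\bar t:=(\bar t_1,\bar t_2)$ such that, for large $k$, the closed sets $\Omega_{1,t_k}$ and $\Omega_{2,t_k}$ are disjoint and both meet $\mathbb B_{1/k^2}(\bar x)$. Apply (E) to $\|u-v\|$ on their product with $\varepsilon=1/k$ and $\rho=2/k$. This gives $a_k\ne b_k$, both tending to $\bar x$, that minimize (3.5) with $L=1$, $x^*=0$, and $\varepsilon=1/k$.

By Lemma 3.3, (4.2) fails. By Step 1, the qualification condition fails too. Hence some normal sequence converges weak* to a pair $(u^*,-u^*)$ with $u^*\ne0$, as required. $\triangle$

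The second result is [17, Theorem 5.7].

**Corollary 5.2 (PESNC property of intersections).** *Let $\{\Omega_{j,t}\}$, $j=1,2$, be locally closed around $(\bar t,\bar x)$, with $\bar x\in\Omega_{1,\bar t}\cap\Omega_{2,\bar t}$, and put $\mathcal J:=\mathcal I_1\cap\mathcal I_2$. Assume at $(\bar t,\bar x)$ that:*

(i) *Each $\{\Omega_{j,t}\}$ is PESNC with respect to $\mathcal I_j$, and for at least one $j$ it is strongly PESNC with respect to $\mathcal I_j\setminus\mathcal J$.*

(ii) *A weak\* convergent normal sequence has limit $(0,0)$ whenever*

$$u_k^*+v_k^*\xrightarrow{w^*}0\quad\text{and}\quad\|u_{i,k}^*+v_{i,k}^*\|\to0\ \text{ for }i\notin\mathcal J. \tag{5.1}$$

*Then $\{\Omega_{1,t}\cap\Omega_{2,t}\}$ is PESNC at $(\bar t,\bar x)$ with respect to $\mathcal J$.*

**Proof.** We first show that every bounded normal sequence satisfying (5.1) tends to zero in norm. By (C) and (ii), it tends to zero weak*. By symmetry, let the first family have the strong property. Then $\|u_{i,k}^*\|\to0$, and hence $\|v_{i,k}^*\|\to0$, for $i\notin\mathcal I_2$. The PESNC property of the second family gives $\|v_k^*\|\to0$. By (5.1), $\|u_{i,k}^*\|\to0$ for $i\notin\mathcal I_1$, and the PESNC property of the first family gives $\|u_k^*\|\to0$.

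After rescaling, this claim implies (4.2), so Step 2 is available. Let $x_k^*$ satisfy the premise of Definition 2.1 for the intersection. Step 2 gives a bounded normal sequence satisfying (4.3), and hence (5.1). It tends to zero in norm, and therefore so does $x_k^*$. $\triangle$

## References

[1] B. Bollobás (1970). An extension to the theorem of Bishop and Phelps. *Bull. London Math. Soc.* **2**, 181–182.

[2] F. H. Clarke (1976). A new approach to Lagrange multipliers. *Math. Oper. Res.* **1**, 165–174.

[3] N. D. Cuong, A. Y. Kruger and N. H. Thao (2026). Sequential extremal principle: refinements and applications. arXiv:2609.11232.

[4] M. Cúth and M. Fabian (2015). Separable reduction of Fréchet subdifferentiability in Asplund spaces. arXiv:1505.07604.

[5] I. Ekeland (1974). On the variational principle. *J. Math. Anal. Appl.* **47**, 324–353.

[6] I. Ekeland and G. Lebourg (1976). Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces. *Trans. Amer. Math. Soc.* **224**, 193–216.

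[7] M. Fabian (1986). Subdifferentials, local $\varepsilon$-supports and Asplund spaces. *J. London Math. Soc.* **34**, 568–576.

[8] M. Fabian (1989). Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. *Acta Univ. Carolin. Math. Phys.* **30**(2), 51–56.

[9] M. Fabian, P. D. Loewen and X. Wang (2006). $\varepsilon$-Fréchet differentiability of Lipschitz functions and applications. *J. Convex Anal.* **13**, 695–709.

[10] M. Fabian and B. S. Mordukhovich (1999). Separable reduction and supporting properties of Fréchet-like normals in Banach spaces. *Canad. J. Math.* **51**, 26–48.

[11] M. Fabian and D. Preiss (1991). On intermediate differentiability of Lipschitz functions on certain Banach spaces. *Proc. Amer. Math. Soc.* **113**, 733–740.

[12] A. D. Ioffe (1983). On subdifferentiability spaces. *Ann. New York Acad. Sci.* **410**, 107–119.

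[13] J. Lindenstrauss and D. Preiss (2000). A new proof of Fréchet differentiability of Lipschitz functions. *J. Eur. Math. Soc.* **2**, 199–216.

[14] B. S. Mordukhovich (2006). *Variational Analysis and Generalized Differentiation, I: Basic Theory*. Grundlehren **330**, Springer-Verlag, Berlin.

[15] B. S. Mordukhovich and Y. Shao (1996). Extremal characterizations of Asplund spaces. *Proc. Amer. Math. Soc.* **124**, 197–205.

[16] B. S. Mordukhovich and B. Wang (2002). Extensions of generalized differential calculus in Asplund spaces. *J. Math. Anal. Appl.* **272**, 164–186.

[17] B. S. Mordukhovich and B. Wang (2006). Generalized differentiation of parameter-dependent sets and mappings. Research Report 2006 #14, Department of Mathematics, Wayne State University.

[18] H. V. Ngai and M. Théra (2001). Metric inequality, subdifferential calculus and applications. *Set-Valued Anal.* **9**, 187–216.

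[19] R. R. Phelps (1993). *Convex Functions, Monotone Operators and Differentiability*, 2nd edition. Lecture Notes in Mathematics **1364**, Springer-Verlag, Berlin.
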